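# Edge Sampling Is Provably Necessary for Training Max-Pooling Graph Neural Networks Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor sampling is usually regarded as a cheap approximation of full-graph training. This paper proves that it can decide whether a graph neural network (GNN) is trainable in polynomial time. Suppose that nodes have at most $R$ neighbors, class-relevant features are separated from the others by a margin $\gamma\ge R^{-1/3}$, and about $r$ neighbors are sampled uniformly. Up to a factor polynomial in $R$, the worst-case cost of training a max-pooling GNN is
$$(1+\gamma^2r)^{\Theta(1/\gamma^2)}.$$
The lower bound is unconditional. It holds for every network whose first layer is max-pooling, whatever its width, depth, loss, optimizer or pruning rule. The upper bound is attained by stochastic gradient descent (SGD) with edge sampling and neuron pruning. It needs neither orthogonal patterns nor an importance sampler, and it returns one neuron per class. Consequently, there are tasks in dimension $d$ on which full-graph training costs $2^{\Omega(d)}$, while two neurons trained with one sampled neighbor succeed in polynomial time. A second separation, for gradients of limited accuracy, covers max-aggregation GNNs with arbitrary nonlinear messages.

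## 1 Introduction

Large GNNs are commonly trained with two kinds of sparsification. *Edge sparsification* lets each node aggregate a sample of its neighbors, whose size is called the fan-out (Hamilton et al., 2017; Rong et al., 2020). *Model sparsification* removes neurons or weights (Frankle & Carbin, 2019). Both make iterations cheaper. They also sometimes produce better models than dense training (Chen et al., 2021; Wang et al., 2026).

Zhang et al. (2023) gave the first generalization analysis of the two together and argued that both improve learning. Their analysis leaves this claim open in three respects.

- It compares upper bounds, so it does not show that dense training is worse.
- For uniform sampling with one relevant neighbor, it finds no saving in samples and predicts a longer training time (their Remark 9.1). A gain then requires a sampler that already favors relevant neighbors.
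- Features are small perturbations of $L$ orthogonal patterns. About one random neuron in $L$ then prefers the relevant pattern from the start, and the proof follows these "lucky neurons."

To our knowledge, later work has not shown that sampling can change what a GNN learns efficiently.

**Contributions.** *This paper determines, up to constants in the exponent, how the cost of training a max-pooling GNN depends on the fan-out.* The exponent is
$$\Lambda(r)=\gamma^{-2}\log(1+\gamma^2r).\tag{1}$$
We prove (1) a lower bound $e^{\Omega(\Lambda)}$ for all training procedures; (2) an upper bound $e^{O(\Lambda)}$, times a polynomial, for features in arbitrary position subject to the margin; and (3) exponential separations between sampled and full-graph training.

The mechanism is masking. A max-pooling neuron receives a gradient from only one neighbor. In a large neighborhood, irrelevant neighbors can win the maximum for all but an exponentially small fraction of weight directions. Sampling removes these competitors.

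## 2 Graph Neural Networks: Formulation and Algorithm

### 2.1 Problem Formulation

A node has a label $y\in\{\pm1\}$ and a *neighborhood*, which is the multiset of its neighbors' features. There are at most $R$ of these, all in the unit ball of $\mathbb R^d$. Write $\bar x=(x,1)$. A max-pooling neuron $w\in\mathbb R^{d+1}$ maps a multiset $S$ to
$$h(w;S)=\max\Big\{0,\ \max_{x\in S}\langle w,\bar x\rangle\Big\},\qquad h(w;\emptyset)=0.\tag{2}$$
The neuron *fires* if $h>0$. Ties are resolved in favor of the lexicographically largest feature. Let $z(w;S)$ be the maximizing $\bar x$ if the neuron fires, and $0$ otherwise. This is the gradient of $h$.

A learner may draw independent nodes of either label and revisit them. A *sample with fan-out $r$* keeps each neighbor independently with probability $q=r/R$. We call this operation *$q$-thinning*. Full-graph training is the case $r=R$. The *error* is the probability of misclassifying a fresh node.

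**Cost.** A *query* specifies a node and a vector $w$. It returns the feature maximizing $\langle w,\bar x\rangle$ in a sample of that node's neighborhood, or reports that the sample is empty. Queries may share a sample, provided their weights are fixed before it is drawn. A *learner with fan-out $r$* is any randomized procedure that accesses features only through queries of fan-out at least $r$. We count all its queries, including those on the test node.

One forward and backward pass through one neuron at one node is one query. The definition therefore covers gradient training of every network in which features enter through a layer (2). Later layers, the loss, the optimizer, restarts, model pruning and rewinding are unrestricted.

### 2.2 GNN Learning Algorithm via Edge Sampling and Neuron Pruning

The algorithm maintains two output neurons $v_+$ and $v_-$. It predicts the sign of $h(v_+;\cdot)-h(v_-;\cdot)$ on the full neighborhood, and a default label $y_0$ if this difference is zero.

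A *sample of class $c$* is a sample from a fresh node with label $c$. It is *undecided* if neither output neuron fires on it. A neuron assigned to class $b$ is pre-trained on samples $S$ of class $b$ and $S'$ of class $-b$, with the class-weighted hinge loss
$$\ell(w;S,S')=\max\{1-h(w;S),0\}+(1+\lambda)h(w;S').$$
All parameters are set by one integer $M$:
$$\nu=M^{-1},\quad\lambda=M^{-3},\quad\eta=M^{-16},\quad T=M^{27},\quad K=M^4.\tag{3}$$

> **Algorithm 1.** Set $v_+=v_-=0$. Run at most $\lfloor64/\gamma^2\rfloor+1$ rounds of the following steps.
>
> **Checking.** Evaluate each $v_c$ on $M^2$ samples of class $-c$. If it fires on one of them, say $S$, set $v_c\leftarrow v_c-z(v_c;S)$ and start the next round.
>
> **Pre-training.** Train $K$ neurons independently. For each, draw a uniform sign $b$ and $w_0\sim\mathcal N(0,\nu^2I)$. For $0\le t<T$, set
> $$w_{t+1}=w_t-\eta\nabla\ell(w_t+\nu\xi_t;S_t,S_t'),$$
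> where $\xi_t\sim\mathcal N(0,I)$ and $S_t,S'_t$ are fresh undecided samples of classes $b,-b$. The result is $\hat w=w_t+\nu\xi$, for a uniform $t<T$ and a fresh $\xi$.
>
> **Pruning.** Evaluate each $\hat w$ on a fresh undecided sample $S$ of its class. If none fires, return with $y_0=-1$. Otherwise keep only the neuron with the largest activation.
>
> **Re-training.** For that neuron, set $v_b\leftarrow v_b+z(\hat w;S)$.
>
> Undecided samples are obtained by rejection. If $M^2$ consecutive draws of class $c$ are rejected, return with $y_0=-c$.

The surviving neuron acts as a learned importance sampler. We will show that the edge it selects is class-relevant.

## 3 Theoretical Analysis

### 3.1 Takeaways of the Theoretical Findings

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $R$ | maximum neighborhood size | $\gamma$ | margin |
| $r=qR$ | fan-out | $\Lambda$ | the exponent in (1) |
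| $Q$ | number of queries | $\varepsilon,\delta$ | target error, failure probability |

**(T1) Full-graph training can be exponentially slow.** For $\gamma=R^{-1/3}$, it can require $2^{\Omega(d)}$ queries in dimension $d=\Theta(R^{2/3}\log R)$.

**(T2) Uniform sampling removes the barrier.** Since $\Lambda(r)\le r$, a fan-out of $O(\log R)$ always gives polynomial cost. For $\gamma=R^{-1/3}$, no larger order of fan-out does.

**(T3) The cost has two regimes.** It is exponential in $r$ up to $r=\gamma^{-2}$. Beyond that point it is a power of $\gamma^2r$ of degree $\Theta(\gamma^{-2})$.

**(T4) Edge sparsification makes model sparsification possible.** On the hard tasks two neurons suffice, but no pruning method finds them efficiently on the full graph. With one sampled neighbor, any two neurons of opposite output signs form a winning ticket.

### 3.2 Formal Theoretical Results

**Data model.** Each neighborhood is a union $B\cup Z$ of class-irrelevant features $B$ and features $Z$ that are relevant for the node's class. The part $Z$ is nonempty when $y=+1$, and may be empty when $y=-1$. We assume the following.

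**(A1)** $B$ is independent of $(y,Z)$.

**(A2)** There are a unit vector $\theta$, thresholds $-1\le t_-\le t_+\le1$ and $\gamma\in(0,1]$ such that irrelevant features satisfy $\langle\theta,x\rangle\in[t_-,t_+]$, and features relevant for class $c$ satisfy $c(\langle\theta,x\rangle-t_c)\ge\gamma$.

The laws of $B$ and $Z$ are otherwise arbitrary, and the features within each part may be dependent. Orthonormal patterns with noise of norm $\sigma\le1/4$, as in Zhang et al. (2023), satisfy (A2) with $\theta=(p_+-p_-)/\sqrt2$ and $\gamma=1/\sqrt2-2\sigma$, where $p_\pm$ are the two class patterns. Appendix E allows many classes with unrelated separating directions.

**Theorem 1 (lower bound).** *There is an absolute constant $R_0$ with the following property. Let $\gamma\le1/4$, $R\ge\max\{\gamma^{-3},R_0\}$ and $d=\lceil2\gamma^{-2}\log(4R)\rceil$. There are distributions $\mathcal D_\theta$ satisfying (A1) and (A2), and a prior on $\theta$, such that for every $r\le R$, every learner with fan-out $r$ and at most $Q$ queries has expected error at least*
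$$\tfrac12-5Q\,e^{-\Lambda(r)/1024}.$$
*This also holds when a sample consists of exactly $r$ uniformly chosen neighbors.*

**Theorem 2 (upper bound).** *Assume (A1), (A2), $R\ge2\gamma^{-2}$ and $1\le r\le R$. For $\varepsilon,\delta\in(0,1)$, put*
$$M=\left\lceil\frac{C_0R\,e^{50\Lambda(r)}}{q\gamma\varepsilon\delta}\right\rceil,\tag{4}$$
*where $C_0$ is a large absolute constant. Algorithm 1 uses at most $M^{35}$ queries and labeled nodes. With probability at least $1-\delta$, it returns a two-neuron GNN with error at most $\varepsilon$ on full neighborhoods.*

This bound does not depend on $d$.

**Corollary.** *Let $\gamma,R$ be as in Theorem 1. Let $Q^*(r)$ be the least number of queries with which a learner with fan-out $r\ge1$ attains expected error $1/4$ on all distributions satisfying (A1) and (A2). Then*
$$\tfrac1{20}(1+\gamma^2r)^{1/(1024\gamma^2)}\ \le\ Q^*(r)\ \le\ R^{O(1)}(1+\gamma^2r)^{O(1/\gamma^2)}.$$

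The separation itself needs no special algorithm. Zhang et al. run SGD on the loss $-yg$ for the bias-free network
$$g(S)=\frac1K\sum_{k=1}^Kb_k\max_{x\in S}\max\{\langle w_k,x\rangle,0\},\qquad b_k=\pm1.$$
With one node per step and one uniformly sampled neighbor $x$, the update is
$$w_k\leftarrow w_k+\eta\, b_k\,y\,x\,\mathbf 1\{\langle w_k,x\rangle>0\}.\tag{5}$$

**Theorem 3 (plain SGD).** *Run (5) on any $\mathcal D_\theta$ of Theorem 1, with any $K$ and $\eta>0$, from $w_k\sim\mathcal N(0,\sigma_0^2I)$ with $0<\sigma_0\le\eta$. After $T\ge8R^2\gamma^{-4}\log(8KR/\delta)$ steps, the following holds with probability at least $1-\delta$. Every nonempty subnetwork in which neither sign outnumbers the other by more than two to one has zero error on full neighborhoods.*

Theorem 1 uses the fact that the first messages are affine. The last result drops this restriction, using different data and a more restricted kind of training. A *max-aggregation GNN* has any number of layers
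$$H_i\leftarrow U\big(H_i,\ \max_{j\sim i}\Psi(H_i,H_j)\big),$$
with arbitrary parametrized maps $U,\Psi$ and an entrywise maximum. A *gradient of accuracy $\Delta$* is any vector within Euclidean distance $\Delta$ of the expected loss gradient, where per-node gradients are clipped to norm $2$.

**Theorem 4 (arbitrary messages).** *For $n\ge2$ and $\varepsilon\in(0,1)$, there are $2^n$ tasks on graphs of degree $O(n^4/\varepsilon)$ with the following properties.*

*(a) Train any max-aggregation GNN on the full graph from $Q$ gradients of accuracy $\Delta$. For some admissible gradient errors, its error averaged over the tasks is at least $\frac12-2^{-n/2}-4Q\Delta^{-2}2^{-n}$.*

*(b) On every task, one neuron trained with one sampled neighbor reaches full-graph error $\varepsilon$ from $O(n^8/\varepsilon^2)$ gradients of accuracy $\Theta(\varepsilon/n^4)$.*

### 3.3 Technical Contributions

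First, Brutzkus & Globerson (2021) and Zhang et al. (2023) rely on lucky neurons being plentiful. We show that they can be exponentially rare and that adaptivity does not help to find them. The idea of hiding a random vertex from linear queries comes from convex geometry (Brieden et al., 1998). Here the vertex must stay hidden after sampling, and the two ways it can be exposed balance at $\Lambda(r)$.

Second, our analysis of SGD does not require a neuron to remain lucky. A coupling of the two classes cancels the irrelevant features in the gradient at every weight vector. This permits a perceptron argument (Novikoff, 1962; Brutzkus et al., 2018), even though most samples may contain no relevant feature.

Third, a perceptron argument alone allows a neuron to stop firing altogether. We use the same coupling in Gaussian integration by parts to show that the initial loss is often below that of a silent neuron. Gaussian smoothing (Nesterov & Spokoiny, 2017) then lets SGD keep this advantage.

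### 3.4 The Proof Sketch

The hard neighborhoods contain a weak signal $\pm4\gamma\theta$ and $R-1$ Gaussian points. In every direction, many of these points lie far out.

**Proposition 1 (masking).** *Take the parameters of Theorem 1, and let $x_1,\dots,x_{R-1}$ be independent $\mathcal N(0,I/(4d))$ vectors. With probability at least $1-e^{-d/4}$, all have norm at most $1$, and*
$$\#\Big\{i:\langle a,x_i\rangle\ge\tfrac14\sqrt{j/d}\Big\}\ge e^{-j}R/16$$
*for every unit vector $a$ and every integer $1\le j\le1+\frac12\log(1+\gamma^2R)$.*

A query can reveal the signal in two ways. Its sample may miss all these points, which has probability $e^{-\Omega(re^{-j})}$. Or its direction may be unusually close to $\pm\theta$, which has probability $e^{-\Omega(j/\gamma^2)}$. A suitable $j$ makes both $e^{-\Omega(\Lambda)}$.

Conversely, a margin always gives a random neuron a chance of this order.

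**Proposition 2 (visibility).** *Let $R\ge2\gamma^{-2}$, $\|u\|\le4/\gamma$, and let $p$ be a feature with $\langle u,\bar p\rangle\ge1$. Let $V$ be a $q$-thinning of at most $2R$ features, each satisfying $\langle u,\bar x\rangle\le-1$. For $\xi\sim\mathcal N(0,I)$,*
$$\Pr\big[\langle\xi,\bar p\rangle>h(\xi;V)\big]\ge\rho:=\tfrac12e^{-50\Lambda(r)}.$$

SGD turns this small chance into a neuron whose firing is reliable.

**Proposition 3 (pre-training).** *Assume (A2), (3) and (4). Let $S_+,S_-$ be random multisets of at most $R$ features that can be coupled as $S_c=B\cup Z_c$, with $B$ irrelevant and $Z_c$ relevant for $c$. Pre-train one neuron on fresh draws of these multisets. Then, over the training and a fresh draw:*

*(i) $\Pr[\hat w\text{ fires on }S_{-b}]\le M^{-6}$.*

*(ii) If, for some $c$ and $\xi\sim\mathcal N(0,I)$, we have $\pi:=\Pr[z(\xi;S_c)\text{ is relevant}]\ge32R/(\gamma M)$, then $\Pr[\hat w\text{ fires on }S_b]\ge M^{-3}$.*

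Among $M^4$ such neurons, some neuron is likely to fire, and none is likely to fire on an irrelevant feature. Each round therefore gives a correct perceptron update, and only $O(\gamma^{-2})$ of these are possible.

## 4 Conclusions

In the worst case, the fan-out determines the exponent of the cost of training a max-pooling GNN. Uniform edge sampling can reduce this cost from exponential to polynomial, which width, depth and model pruning cannot do.

The constants in our two exponents are far apart, and the polynomial in Theorem 2 is not practical. Theorem 1 does not cover learners that inspect or normalize individual features before pooling. Neither lower bound covers mean aggregation or attention. Future directions include the sharp constant in the exponent and upper bounds for labels that need several rounds of message passing.

---

# Supplementary Materials

## A Related Works

**Sampling in GNN training.** Li et al. (2022) and Sun et al. (2025) give conditions under which sparsification preserves generalization. Liu et al. (2026) compare full-graph and mini-batch training in terms of batch size and fan-out. Wang et al. (2026) explain the benefits of node sampling through implicit regularization. We know of no super-polynomial separation in this literature. Xu et al. (2019) observed that max aggregation ignores multiplicities, which we use in Theorem 4. Papp et al. (2021) use random node deletion to increase expressive power. In our separations, the full-graph network already represents the target.

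**Max-pooling and multiple-instance learning.** Our data model is a multiple-instance problem (see Sabato & Tishby, 2012). Blum & Kalai (1998) reduce such problems, for independent instances, to learning with label noise by taking one instance per bag. For a single sampled neighbor, (A1) and (A2) give a monotone single-index model, which is learnable by the method of Kakade et al. (2011). The existence of *some* polynomial learner from single neighbors is therefore not new. What Theorem 2 adds is gradient training of the pooled network at every fan-out, with an exponent of the optimal order. Class weighting is a standard response to label noise (Natarajan et al., 2013). Zhu et al. (2023) sample instances to approximate a full-bag objective and prove convergence to stationary points.

## B Useful Lemmas

**Lemma 1 (standard facts).** *Let $t\ge0$.*

*(a) For $g\sim\mathcal N(0,1)$, $\Pr[|g|\ge t]\le e^{-t^2/2}$ and $\Pr[g\ge t]\ge e^{-t^2}/4$. For $\xi\sim\mathcal N(0,I_d)$, $\Pr[\|\xi\|>2\sqrt d]\le e^{-d/2}$.*

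*(b) For $\theta$ uniform on the unit sphere of $\mathbb R^d$ and $\|a\|\le1$, $\Pr[|\langle a,\theta\rangle|\ge t]\le2e^{-dt^2/2}$ (Ball, 1997).*

*(c) The standard Gaussian measure $\mu$ of an intersection $\mathcal K$ of origin-symmetric slabs is at least the product of their measures (Šidák, 1967). Also $\mu(\mathcal K+v)\ge e^{-\|v\|^2/2}\mu(\mathcal K)$, by symmetry and $\cosh\ge1$.*

Under (A2), define $u_c=\frac2\gamma(c\theta,\,-ct_c-\gamma/2)$. Then $\|u_c\|\le4/\gamma$, and
$$\langle u_c,\bar x\rangle\ge1\ \text{ if $x$ is relevant for $c$},\qquad\langle u_c,\bar x\rangle\le-1\ \text{ otherwise}.\tag{6}$$
Moreover,
$$\langle u_c,\bar x-\bar p\rangle\ge2\quad\text{if $x$ is irrelevant and $p$ is relevant for $-c$}.\tag{7}$$

**Lemma 2 (cancellation).** *Let $S_c=B\cup Z_c$ as in Proposition 3. For any $w$, any sign $b$ and any $\chi\in\{0,1\}$, put $z=\chi z(w;S_b)$ and $z'=z(w;S_{-b})$. Let $N=0$ if $z=z'$, and otherwise let $N$ be the number of nonzero vectors among $z,z'$. Then $\langle z-z',u_b\rangle\ge N$.*

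**Lemma 3 (undecided samples).** *Fix the output neurons. The irrelevant and relevant parts of an undecided sample are independent, and the law of the irrelevant part does not depend on the class. The sample and its irrelevant part are each a mixture of $q$-thinnings of at most $R$ features.*

## C Proof of Main Theorems

### C.1 Proof of Theorem 1

**The tasks.** Fix points $x_1,\dots,x_{R-1}$ satisfying Proposition 1. Draw $\theta$ uniformly from the sphere, conditioned on $|\langle\theta,x_i\rangle|\le\gamma$ for all $i$. By Lemma 1(b), the conditioning event has probability at least $1-2Re^{-d\gamma^2/2}\ge1/2$.

Under $\mathcal D_\theta$, the label $y$ is uniform and the neighborhood is
$$\{x_1,\dots,x_{R-1},\ 4\gamma y\theta\}.$$
Assumptions (A1) and (A2) hold with $t_\pm=\pm\gamma$. As a graph, take disjoint cliques of size $R$ with self-connections, one for each drawn node. All nodes in a clique have the same neighborhood, so further message passing gives access to no other queries.

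**A null run.** Run the learner a second time, with the same labels, coins and sampled positions, but let every query ignore the relevant node. Stop this run after $Q$ queries. It is independent of $\theta$ and of the test label, so its error is $1/2$.

Put
$$j=1+\big\lfloor\tfrac12\log(1+\gamma^2r)\big\rfloor,\qquad\tau=\tfrac14\sqrt{j/d}.$$
For a query $w$ of the null run, let $a$ be the unit vector along its first $d$ coordinates. If these all vanish, take $a=e_1$, in accordance with the tie-breaking rule. Call the query *good* if $4\gamma|\langle a,\theta\rangle|<\tau$ and its sample contains some $x_i$ with $\langle a,x_i\rangle\ge\tau$.

The relevant node is not the maximizer in a good query. Hence, by induction, the two runs coincide when all queries of the null run are good.

**Probability of a bad query.** Since $a$ is independent of $\theta$, Lemma 1(b) and the conditioning give
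$$\Pr\big[4\gamma|\langle a,\theta\rangle|\ge\tau\big]\le4e^{-j/(512\gamma^2)}\le4e^{-\Lambda/1024}.$$
The sample is drawn after $a$ is fixed. Under either sampling rule, it misses a given set of at least $e^{-j}R/16$ neighbors with probability at most $\exp(-re^{-j}/16)$. The inequality $s/\sqrt{1+s}\ge\log(1+s)$ gives
$$\frac{re^{-j}}{16}\ge\frac{r}{16e\sqrt{1+\gamma^2r}}\ge\frac{\Lambda}{16e}.$$
Thus each query is bad with probability at most $5e^{-\Lambda/1024}$. A union bound completes the proof. ∎

**Remark.** The barrier also holds for signal-plus-noise data of the kind studied by Cao et al. (2022), in which every neighborhood has fresh Gaussian points $x_i$ and $\theta$ is uniform. At most $Q$ neighborhoods are queried. Each violates Proposition 1 with probability at most $e^{-d/4}\le e^{-\Lambda/2}$. The same proof gives the bound with $6$ in place of $5$.

### C.2 Proof of Theorem 2

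Condition on the state at the start of a round. Call it *clean* if each $v_c$ fires on a sample of class $-c$ with probability at most $1/M$. Any given neighbor survives thinning with probability $q$, so in a clean state
$$\Pr[v_c\text{ fires on a full neighborhood of class }-c]\le\frac1{qM}\le\frac\varepsilon2.\tag{8}$$
Let $\varepsilon_c$ be the probability that $v_c$ does not fire on a full neighborhood of class $c$. We bound four failure events.

**1. Checking passes in a state that is not clean.** This has probability at most $(1-1/M)^{M^2}\le e^{-M}$.

**2. The state is clean and $\varepsilon_c>\varepsilon/2$, but rejection gives up on class $c$.** A sample of class $c$ is then undecided with probability at least $\varepsilon/2-1/M\ge1/M$. A round requests at most $3KT$ undecided samples, so this event has probability at most $3M^{31}e^{-M}$.

For the other two events, we may assume that both classes have undecided samples, since otherwise pruning is never reached. We may also remove the limit on rejections, since this changes no run that reaches pruning. By Lemma 3, Proposition 3 then applies.

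**3. Some $\hat w$ fires on the irrelevant part of its pruning sample.** That part has the same law as the irrelevant part of $S_{-b}$. By Proposition 3(i), the probability is at most $KM^{-6}=M^{-2}$.

**4. The state is clean and $\varepsilon_+>\varepsilon/2$, but no $\hat w$ fires.** A sample of class $+1$ is undecided and contains a relevant feature with probability at least $q\varepsilon_+-1/M\ge q\varepsilon/4$. Conditioning on being undecided only increases this probability. Lemma 3 and Proposition 2 give
$$\pi\ge q\varepsilon\rho/4\ge32R/(\gamma M).$$
By Proposition 3(ii), this event has probability at most $(1-M^{-3})^K\le e^{-M}$.

The total is at most $2M^{-2}$ per round, and at most $130/(\gamma M)^2\le\delta$ overall. Assume that no failure occurs.

**Termination.** By (6), every update adds to some $v_c$ a vector $a$ with
$$\|a\|^2\le2,\qquad\langle u_c,a\rangle\ge1,\qquad\langle v_c,a\rangle\le0.$$
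For re-training, the second inequality holds because the selected edge is relevant, and the third because its sample is undecided. After $k$ updates of $v_c$, we have $k\le\langle u_c,v_c\rangle\le\|u_c\|\sqrt{2k}$, so $k\le32/\gamma^2$. Every round either updates a neuron or returns. The algorithm therefore returns within its limit, and it does so in a clean state.

**Error.** On return, $\varepsilon_c\le\varepsilon/2$ for $c=-y_0$, because events 2 and 4 did not occur. By (8), the error on this class is at most $\varepsilon$. A node of class $y_0$ is misclassified only if $v_{-y_0}$ fires on it, which has probability at most $\varepsilon/2$.

**Cost.** Each draw needs at most three queries, whose weights are fixed beforehand. A round uses at most $2M^2+9KTM^2\le10M^{33}$ queries, and there are at most $M^2/100$ rounds. ∎

The corollary follows from Theorem 1, and from Theorem 2 with $\varepsilon=\delta=1/8$.

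### C.3 Proof of Theorem 3

The displacement of $w_k$ from its Gaussian initialization lies in a fixed countable set. So almost surely $\langle w_k,\theta\rangle\ne0$ at all times. The irrelevant features cancel between the two classes, and exactly one of $\pm4\gamma\theta$ activates $w_k$. Hence the conditional mean of every update (5) is $2\eta b_k\gamma\theta/R$.

Put $s=2\eta T\gamma^2/R$ and fix one of the $R+1$ possible features $x$. The increments of $\langle w_k,x\rangle$ lie in $[-\eta,\eta]$. By the Azuma–Hoeffding inequality, their sum deviates from its drift by more than $s/4$ with probability at most $2e^{-T\gamma^4/(8R^2)}$. The initial value exceeds $s/4$ in absolute value with no larger probability. So, with probability at least $1-\delta$,
$$\big|\langle w_k,x\rangle-b_ks\langle\theta,x\rangle/\gamma\big|\le s/2\qquad\text{for all }k,x.$$
On a neighborhood with label $y$, neurons with $b_k=y$ now output at least $7s/2$. The others output at most $3s/2$. Since $7/2>2\cdot3/2$, the claim follows. ∎

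### C.4 Proof of Theorem 4

**The tasks.** For $I\subseteq[n]$, draw $a$ uniformly from $\{0,1\}^n$, and put $s=\sum_{i\in I}a_i$ and $y=(-1)^s$. For each of the $k=\lfloor n/2\rfloor+1$ even integers $j\in[0,n]$, let
$$x_j=\frac{(a,j)\otimes(a,j)}{2n^2}.$$
Let $R$ be the least multiple of $k$ that is at least $6n^2k^2/\varepsilon$. The labeled node has feature $0$ and is the center of a star. Its neighborhood consists of the $R$ leaves.

- If $y=-1$, each $x_j$ appears on $R/k$ leaves.
- If $y=+1$, each $x_j$ with $j\ne s$ appears once, and $x_s$ fills the other leaves.

**(a)** By induction over the layers, leaves with equal features have equal states, and the state of the center depends only on the *set* $\{x_j\}$. The network's output is therefore a function of $a$ and the parameters, and this function does not depend on $I$.

We now use the parity argument of Blum et al. (1994). Every clipped gradient has the form $A(a)+yA'(a)$, with $\|A'\|\le2$. By Parseval's identity, $\|\mathbb E[yA'(a)]\|>\Delta$ for at most $4\Delta^{-2}$ sets $I$. Answer $\mathbb EA$ whenever this is admissible, and answer exactly otherwise.

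For uniform $I$, with probability at least $1-4Q\Delta^{-2}2^{-n}$, the run coincides with one that always receives $\mathbb EA$. That run outputs a classifier independent of $I$. By Parseval again, its average absolute correlation with $y$ is at most $2^{-n/2}$. This proves (a).

**(b)** With one uniformly sampled leaf $x$, the hinge loss of the pre-activation,
$$L(w)=\mathbb E\max\{1-y\langle w,\bar x\rangle,0\},$$
is convex. Put $e=(\mathbf 1_I,-1)$ and $u=(-4n^2\,e\otimes e,\,1)$. Then
$$\langle u,\bar x_j\rangle=1-2(s-j)^2,\qquad\|u\|\le D:=7n^3.$$
Only the leaves with $j\ne s$ of positive nodes contribute to $L(u)$, so $L(u)\le2n^2k/R$.

Run projected subgradient descent on the ball of radius $D$, from $0$, with step $D/(3\sqrt T)$ and $\Delta\le1$. Telescoping $\|w_t-u\|^2$ shows that the average iterate $w$ satisfies
$$L(w)\le L(u)+3D/\sqrt T+2D\Delta.$$
Predict $+1$ exactly when $w$ fires. A misclassified node has hinge loss at least $1$ on at least a fraction $1/k$ of its leaves. The error is thus at most $kL(w)$. Taking $T\ge(9kD/\varepsilon)^2$ and $\Delta=\varepsilon/(6kD)$ makes it at most $\varepsilon$. ∎

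## D Proof of Useful Lemmas and Propositions

### D.1 Proof of Lemma 2

The vector $z'$ is never relevant for $b$. If $z$ is zero or relevant, the claim follows from (6). Otherwise $z$ comes from $B$, so $w$ also fires on $S_{-b}$. Its maximizer there is either $z$ itself, in which case $N=0$, or a member of $Z_{-b}$, in which case (7) applies. ∎

### D.2 Proof of Lemma 3

Thinning preserves (A1). A sample is undecided exactly when both of its parts are. Conditioning on this product event preserves independence and changes the law of the irrelevant part in the same way for every class.

Given the full neighborhood, the conditioning deletes the features on which an output neuron fires. The other features are still kept independently with probability $q$. ∎

### D.3 Proof of Proposition 1

By Lemma 1(a), the norm bound fails with probability at most $Re^{-d/2}$.

Fix a unit vector $a$ and an admissible $j$. Each point satisfies $\langle a,x_i\rangle\ge\frac12\sqrt{j/d}$ with probability at least
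$$\kappa=e^{-j}/4\ge1/(16\gamma\sqrt R).$$
By the Chernoff bound, fewer than $\kappa R/4$ points do so with probability at most $e^{-\kappa R/16}\le e^{-\sqrt R/(256\gamma)}$.

Apply this to all admissible $j$ and to a $1/(4\sqrt d)$-net of the sphere, of size at most $(9\sqrt d)^d$. Since $\gamma^{-1}\le R^{1/3}$, both $d$ and the logarithm of the number of events are $O(\gamma^{-1}R^{1/3}\log^2R)$. For $R\ge R_0$, the union therefore has probability at most $e^{-d}$.

Passing from the net to an arbitrary unit vector changes each inner product by at most $1/(4\sqrt d)\le\frac14\sqrt{j/d}$. Finally, $Re^{-d/2}+e^{-d}\le e^{-d/4}$, because $d\ge32\log(4R)$. ∎

### D.4 Proof of Proposition 2

**Case $r\le\gamma^{-2}$.** Here $q\le1/2$ and $\Lambda\ge r\log2$. So $V$ is empty with probability at least $(1-q)^{2R}\ge e^{-4r}\ge e^{-6\Lambda}$. Independently, $\langle\xi,\bar p\rangle>0$ with probability $1/2$.

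**Case $r>\gamma^{-2}$.** With probability at least $1/2$, we have $|V|\le4r$. Fix such a $V$. Let $a$ range over $\bar p$ and the vectors $\bar p-\bar x$ with $x\in V$. There are at most $5r$ of these, and each satisfies $\langle u,a\rangle\ge\|a\|/\sqrt2$. Put $t=2\sqrt{\log(1+\gamma^2r)}$ and
$$\mathcal K=\{\xi:\ |\langle\xi,a\rangle|<t\langle u,a\rangle\text{ for all }a\}.$$
On $\mathcal K+tu$, every $\langle\xi,a\rangle$ is positive, which is the required event. By Lemma 1(a) and (c),
$$\mu(\mathcal K+tu)\ge e^{-32\Lambda}\Big(1-\frac1{1+\gamma^2r}\Big)^{5r}\ge e^{-32\Lambda-10/\gamma^2}\ge e^{-47\Lambda}.$$
We used $1-s\ge e^{-2s}$ for $0\le s\le1/2$, and $\Lambda\ge\gamma^{-2}\log2$. ∎

### D.5 Proof of Proposition 3

The loss and its gradient are sums of a term depending on $S_+$ and a term depending on $S_-$. Their expectations may therefore be computed under the coupling.

Let $\omega=w_0+\nu\xi\sim\mathcal N(0,2\nu^2I)$ be independent of the samples. Let $Y$ be the maximum of $|\langle\omega,\bar x\rangle|$ over $S_+\cup S_-$, with $Y=0$ if both are empty. Given the samples, this involves at most $2R$ Gaussians of variance at most $4\nu^2$. Hence
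$$\mathbb EY^2\le8R\nu^2\le1,\qquad\mathbb E(Y-1)_+\le2R\int_1^\infty e^{-s^2M^2/8}\,ds\le M^{-20}.\tag{9}$$

**Proof of (i).** At step $t$, write $w'=w_t+\nu\xi_t$ and $\omega=w_0+\nu\xi_t$. Apply Lemma 2 at $w'$ with $\chi=\mathbf 1\{h(w';S_b)<1\}$. The negative gradient is
$$G=(z-z')-\lambda z',\qquad\|G\|\le3.$$
Compare $w_t$ with $w^*=w_0+2u_b$, so that $w^*-w_t=2u_b+\omega-w'$.

We have $\langle z,w'\rangle<1$ and $\langle z',w'\rangle\ge0$, so $\langle z-z',w'\rangle\le N$. Also $|\langle z-z',\omega\rangle|\le NY$. By Lemma 2,
$$\langle z-z',w^*-w_t\rangle\ge N(1-Y)\ge-2(Y-1)_+.$$
Similarly, by (6),
$$\langle-z',w^*-w_t\rangle\ge\mathbf 1\{z'\ne0\}(2-Y)\ge\mathbf 1\{z'\ne0\}-(Y-1)_+.$$
Together with (9), these give
$$\mathbb E\langle G,w^*-w_t\rangle\ge\lambda\Pr[z'\ne0]-3M^{-20}.$$
Now take expectations in
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\eta\langle G,w^*-w_t\rangle+9\eta^2$$
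and sum over $t<T$. Using (3) and $\|u_b\|\le M/2$, we obtain
$$\lambda\Pr[\hat w\text{ fires on }S_{-b}]\le\frac{2\|u_b\|^2}{\eta T}+\frac{9\eta}2+3M^{-20}\le M^{-9}.$$
Dividing by $\lambda=M^{-3}$ proves (i).

**Proof of (ii).** For fixed $b$, define
$$F(w)=1-\mathbb E\ell=\mathbb E\min\{h(w;S_b),1\}-(1+\lambda)\mathbb Eh(w;S_{-b}),$$
and let $F_\nu(w)=\mathbb EF(w+\nu\xi)$. A neuron $w$ fires on $S_b$ with probability at least $F(w)_+$.

*The initial advantage.* By symmetry, take $c=+1$. Put
$$A(w_0)=\mathbb E\big[h(\omega;S_+)-h(\omega;S_-)\mid w_0\big],\qquad g=\frac{\langle w_0,u_+\rangle}{\nu\|u_+\|}\sim\mathcal N(0,1).$$
The function $A$ is Lipschitz, and $\mathbb EA^2\le\mathbb EY^2$.

Apply Lemma 2 at $\omega$ with $\chi=1$. We have $N\ge1$ whenever $z(\omega;S_+)$ is relevant. By scale invariance, this happens with probability $\pi$. Gaussian integration by parts gives
$$\mathbb E[gA]=\frac{\nu}{\|u_+\|}\,\mathbb E\big\langle z(\omega;S_+)-z(\omega;S_-),\,u_+\big\rangle\ge\frac{\nu\pi}{\|u_+\|}\ge\frac{8R}{M^2}.$$
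Two applications of the Cauchy–Schwarz inequality give
$$(\mathbb E[gA])^2\le\mathbb E|A|\cdot\mathbb E[g^2|A|]\le\mathbb E|A|\sqrt{3\,\mathbb EA^2}\le\frac{5\sqrt R}{M}\,\mathbb E|A|.$$
Hence $\mathbb E|A|\ge8M^{-3}$. The sign $b$ is uniform and independent of $w_0$, so $\mathbb E(bA)_+\ge4M^{-3}$. Moreover,
$$F_\nu(w_0)\ge bA(w_0)-\mathbb E\big[\lambda Y+(Y-1)_+\mid w_0\big].$$
By (9), it follows that
$$\mathbb E\big[F_\nu(w_0)_+\big]\ge4M^{-3}-M^{-3}-M^{-20}\ge2M^{-3}.\tag{10}$$

*SGD keeps the advantage.* The function $F$ is $3$-Lipschitz. For a unit vector $a$,
$$|a^\top\nabla^2F_\nu(w)a|=\nu^{-1}\big|\mathbb E[\langle a,\nabla F(w+\nu\xi)\rangle\langle a,\xi\rangle]\big|\le3M.$$
For fixed samples, the loss is Lipschitz and piecewise linear. The conditional mean of $G$ given the past is therefore $\nabla F_\nu(w_t)$. By Taylor's theorem, each step decreases the expected value of $F_\nu$ by at most $\frac{3M}2\cdot9\eta^2$. Thus
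$$\mathbb E[F(\hat w)\mid w_0,b]\ge F_\nu(w_0)-14M\eta^2T\ge F_\nu(w_0)-M^{-3}.$$
Jensen's inequality and (10) give $\mathbb E[F(\hat w)_+]\ge M^{-3}$, which proves (ii). ∎

## E Extension to Multi-Class Classification

Suppose that there are $m\ge2$ classes, that (A1) holds, and that every node has a relevant neighbor. Replace (A2) by the following assumption.

**(A2′)** For each class $c$, there are a unit vector $\theta_c$ and $t_c\in[-1,1]$ such that $\langle\theta_c,x\rangle\ge t_c+\gamma$ for features relevant for $c$, and $\langle\theta_c,x\rangle\le t_c$ for all other features.

**Theorem 5.** *Under these assumptions, a modification of Algorithm 1 satisfies Theorem 2, with $m$ output neurons and with $M$ multiplied by $m^2$.*

*Proof.* Make three changes to the algorithm.

1. Keep one output neuron per class and check it against every other class. A sample is undecided if no output neuron fires. Predict the class with the largest positive activation, or $y_0$ if none fires.
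2. Pre-train and evaluate $K$ neurons for every pair of classes. If rejection gives up on a class, mark it for this round and discard its pairs. If only one class is unmarked, return with that class as $y_0$. If no neuron fires at pruning, return with any $y_0$.
3. For a pair $c,c'$, always draw the two undecided samples together, and evaluate one fresh Gaussian neuron on both. Keep only the maximizing edge of the sample with the strictly larger activation, and empty the other sample. In case of a tie, empty both.

The vectors $u_c=\frac2\gamma(\theta_c,-t_c-\gamma/2)$ satisfy (6), but not necessarily (7). By Lemma 3, exchanging the irrelevant parts of the two samples preserves their joint law. Distinct features almost surely have distinct Gaussian scores. The exchange therefore turns the event that an irrelevant $x$ is kept for $c$ into the event that it is kept for $c'$.

Consequently, the reduced samples can be coupled as $B\cup Z_c$ and $B\cup Z_{c'}$ with at most one of $B,Z_c,Z_{c'}$ nonempty. The case of Lemma 2 that uses (7) cannot occur under this coupling. So Lemma 2 and Proposition 3 remain valid.

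Consider a clean state and a class $c$ with $\varepsilon_c>\varepsilon/2$. A sample of this class is undecided and contains a relevant feature with probability at least $q\varepsilon/2-m/M\ge q\varepsilon/4$. As in event 2 of Appendix C.2, the class is marked with probability at most $3m^2M^{31}e^{-M}$.

For any partner $c'$, apply Proposition 2 to the union of the irrelevant part of this sample and the whole sample of $c'$. The kept edge is relevant for $c$ with probability at least $q\varepsilon\rho/4$. An independent Gaussian neuron fires on it with probability $1/2$. Hence $\pi\ge q\varepsilon\rho/8\ge32R/(\gamma M)$, and Proposition 3(ii) applies.

Summed over classes and pairs, the four failure events of Appendix C.2 have probability $O(m^2M^{-2})$ per round. Allow $\lfloor32m/\gamma^2\rfloor+1$ rounds. The total failure probability is then at most $\delta$, and the number of queries is still at most $M^{35}$.

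Without failures, the perceptron bound forces a return in a clean state. Every marked class has $\varepsilon_c\le\varepsilon/2$. If at least two classes are unmarked, each has a completed pair in which no neuron fired, so each also has $\varepsilon_c\le\varepsilon/2$. Otherwise the one unmarked class is the default. In both cases, the error on every class is at most $\varepsilon/2+m/(qM)\le\varepsilon$. ∎
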